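# REWEIGHTED SOBOLEV SPACE ITERATION FOR TOTAL VARIATION REGULARIZED MINIMIZATION ON UNIFORMLY REFINED NONOBTUSE MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a primal-dual iteration for the $P1$ discretization of the Rudin–Osher–Fatemi problem that solves one sparse linear system per step. For bounded data and uniformly refined nonobtuse triangulations, the energy error after $N$ steps is at most $c\min\{N^{-4/3},h^{-1/2}N^{-2}\}$ up to powers of $\log N$, with $c$ independent of the mesh-size $h$.

*Key words and phrases.* Total variation, primal-dual method, finite elements, mesh-independent convergence rate.

## 1. Introduction

Primal-dual methods for nonsmooth convex problems typically reduce the energy error like $1/N$ in $N$ steps, see [CP11]. For discretized variational problems the constant in this estimate grows under mesh refinement, and the growth depends on the metrics that define the steps. We show that, for total variation regularization, a metric computed from earlier iterates gives a rate that is both independent of the mesh-size and faster than $1/N$.

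The model problem, due to [ROF92], is to minimize
$$I(u)=\int_\Omega|Du|+\frac\alpha2\|u-g\|^2$$
over $BV(\Omega)\cap L^2(\Omega)$. Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain, $\alpha>0$, and $g\in L^\infty(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $u_h$ for the minimizer among $P1$ finite element functions.

Bartels [Bar16, Proposition 3.1] proved that a discrete $H^{1/2}$ metric admits step sizes $\tau\sim h^{1/2}$. If $u_h$ is bounded uniformly, his iterates satisfy
$$\sum_{n=1}^N\|u_h^n-u_h\|^2\le ch^{-1/2},\tag{1.1}$$
so that their average has a squared error of order $h^{-1/2}N^{-1}$. The accelerated scheme of [CP11] gives $h^{-2}N^{-2}$. Jacobs, Léger, Li, and Osher [JLLO19] obtained the grid-independent rate $N^{-2/3}$ on a cube by using an $H^1$ metric. The multigrid method of [GV26] has an ergodic rate $1/N$, and area convexity [She17] yields this order, up to logarithms, for related $\ell^1$–$\ell^\infty$ games. The complexity bounds of [CMMP13] grow with the number of unknowns, and the superlinear convergence of the Newton scheme in [BK26] is local.

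Our main result, Theorem 4.3, concerns uniform refinements of a fixed triangulation that have no obtuse angles. After $N$ linear solves the method provides a function $\widetilde u_h^N$ with
$$\frac\alpha2\|\widetilde u_h^N-u_h\|^2\le I(\widetilde u_h^N)-I(u_h)\le c\min\Big\{\frac{(\log N)^{10/3}}{N^{4/3}},\ \frac{(\log N)^5}{h^{1/2}N^2}\Big\}.\tag{1.2}$$
Up to logarithms, the resulting iteration numbers are the square roots of those in [JLLO19] and [Bar16]. In particular, (1.1) holds for the new iterates without the factor $h^{-1/2}$. We are not aware of an earlier mesh-independent rate faster than $1/N$ for this problem with one linear solve per step. On general shape regular meshes we obtain the first bound in (1.2) down to the accuracy $h^{1/2}$, provided the domain admits the structured meshes above. This proviso is always satisfied for $d=2$.

The method rests on two facts. First, suppose a function $\omega$ is known that dominates the gradient of some $\varepsilon$-minimizer. Then a reweighted splitting method reaches the accuracy $\varepsilon$ in about $(\|\omega\|_{L^1}/\varepsilon)^{1/2}$ steps. A constant $\omega$ has to be of size $1/\varepsilon$ to accommodate jumps, which again leads to the rate $1/N$. Second, the result of the previous stage determines a majorant with $\|\omega\|_{L^1}$ of order $\varepsilon^{-1/2}$ only, up to logarithms. This is the main point of the article. Where the majorant fails for $u_h$, we smooth $u_h$ with a variable radius, and this increases the total variation only quadratically in the slope of the radius.

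Several ingredients are borrowed. The steps are those of the alternating direction method [GM76]. Its square root dependence on a condition number is known for fixed metrics [GB17], and restarts from averages are analyzed in [AHLL23]. Truncating the weights and estimating the resulting error with a Lipschitz comparison function follows the relaxed Kačanov iteration of [DFTW20]. Local boundedness is proved by Moser's method, cf. [BFMZ18] for functionals of linear growth and [DSS21] for De Giorgi estimates for finite elements on nonobtuse meshes. Mollifiers with variable radius are studied in [HPR19].

Section 2 collects notation and estimates for $u_h$. Section 3 constructs the majorant. Section 4 contains the algorithm and its analysis, and Section 5 compares the iteration numbers.

## 2. Preliminaries

**2.1. Finite element discretization.** Let $\mathcal T_h$ be a regular triangulation of $\Omega$ with nodes $\mathcal N_h$ and maximal diameter $h\le1/4$. The spaces of continuous elementwise affine and of elementwise constant functions are $\mathcal S^1(\mathcal T_h)$ and $\mathcal L^0(\mathcal T_h)$. We denote the nodal basis by $(\varphi_z)$, the nodal interpolant by $\mathcal I_h$, and the barycenter of $T$ by $x_T$. Integrals and norms over a ball $B_r(x)$ refer to its intersection with $\Omega$.

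**Assumption 2.1.** *There is a fixed regular triangulation $\mathcal T_0$ of $\Omega$ such that the following holds.*

*(U) For some $n\in\mathbb N$, the restriction of $\mathcal T_h$ to each $S\in\mathcal T_0$ is an affine image of the Kuhn triangulation of $n^{-1}\mathbb Z^d$ restricted to $\{1\ge x_1\ge\dots\ge x_d\ge0\}$.*

*(N) We have $\nabla\varphi_z\cdot\nabla\varphi_y\le0$ almost everywhere for distinct nodes $z,y$.*

Examples are Kuhn triangulations of unions of lattice cubes, such as the meshes of halved squares in [Bar16], and uniform refinements of nonobtuse planar triangulations. Every polygon has a nonobtuse triangulation [BMR95].

Assumption 2.1 is in force unless stated otherwise. Generic constants $c>0$ depend only on $\Omega$, $\mathcal T_0$, $\alpha$, and $\|g\|_{L^\infty}$.

By (U) the meshes are quasiuniform. The nodes in $S\in\mathcal T_0$ belong to a lattice generated by vectors $b_1,\dots,b_d$ with $|b_j|\le h$. Every element $T\subset S$ has, for each $j$, an edge $[z,z+b_j]$, and $T\pm b_j$ is again an element if $\operatorname{dist}(T,\partial S)>h$. We set
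$$\Sigma=\bigcup_{S\in\mathcal T_0}\partial S,\qquad\delta(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}.$$

By [Bar16, Lemma 2.1] there is $p_h\in\mathcal L^0(\mathcal T_h)^d$ with $|p_h|\le1$, $p_h\cdot\nabla u_h=|\nabla u_h|$, and
$$(p_h,\nabla v_h)+\alpha(u_h-g,v_h)=0\quad\text{for all }v_h\in\mathcal S^1(\mathcal T_h).\tag{2.1}$$
Moreover, $\|\nabla u_h\|_{L^1}\le I(0)\le c$, and strong convexity gives
$$\frac\alpha2\|v_h-u_h\|^2\le I(v_h)-I(u_h).\tag{2.2}$$

**2.2. Discrete maximum principle.** We test (2.1) with interpolated powers $\psi_q(t)=|t|^{q-1}t$.

**Lemma 2.1** (Powers). *For $\lambda\in\mathbb R$ and $q\ge1$, the function $f_h=\mathcal I_h\psi_q(u_h-\lambda)$ satisfies $|\nabla f_h|\le cq^2\,p_h\cdot\nabla f_h$ almost everywhere.*

*Proof.* Let $w=u_h-\lambda$ and fix $T\in\mathcal T_h$. If $\nabla w=0$ on $T$, both sides vanish. Otherwise $p_h=\nabla w/|\nabla w|$.

Let $M=\max_T|w|$ and $s\ge1$. The oscillation of $\psi_s(w)$ on $T$ lies between $\frac12M^{s-1}\operatorname{osc}_Tw$ and $sM^{s-1}\operatorname{osc}_Tw$. Hence
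$$c^{-1}M^{s-1}|\nabla w|\le|\nabla\mathcal I_h\psi_s(w)|\le csM^{s-1}|\nabla w|.$$
For affine functions $v,v'$ on $T$ we have
$$\nabla v\cdot\nabla v'=\frac12\sum_{z\ne y}(-\nabla\varphi_z\cdot\nabla\varphi_y)\big(v(z)-v(y)\big)\big(v'(z)-v'(y)\big),$$
and the coefficients are nonnegative by (N). With $s=(q+1)/2$, the Cauchy–Schwarz inequality gives $(\psi_s(t)-\psi_s(t'))^2\le q(t-t')(\psi_q(t)-\psi_q(t'))$. Therefore
$$\nabla w\cdot\nabla f_h\ge\frac1q|\nabla\mathcal I_h\psi_s(w)|^2\ge\frac{M^{q-1}}{cq}|\nabla w|^2\ge\frac1{cq^2}|\nabla w||\nabla f_h|.\qquad\square$$

The following bound is proved in [Bar16, Lemma 2.2] for a lumped fidelity term. Here no lumping is used.

**Lemma 2.2** (Uniform bound). *We have $\|u_h\|_{L^\infty}\le c$.*

*Proof.* We may assume $G=\|g\|_{L^\infty}>0$. Let $q=1+|\log h|$, $f_h=\mathcal I_h\psi_q(u_h)$, and $\beta_z=\int_\Omega\varphi_z$. Elementwise interpolation and inverse estimates show
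$$\Big|(u_h,f_h)-\sum_z\beta_z|u_h(z)|^{q+1}\Big|\le ch\|u_h\|_{L^\infty}\|\nabla f_h\|_{L^1}.$$
Thus (2.1) and Lemma 2.1 imply
$$\Big(\frac1{cq^2}-ch\|u_h\|_{L^\infty}\Big)\|\nabla f_h\|_{L^1}+\alpha\sum_z\beta_z|u_h(z)|^{q+1}\le\alpha G\sum_z\beta_z|u_h(z)|^q.$$
If the bracket is nonnegative, Hölder's inequality and $\beta_z\ge h^d/c$ give
$$\|u_h\|_{L^\infty}\le\big(|\Omega|/\min_z\beta_z\big)^{1/(q+1)}G\le c_0G.$$
Since $hq^2\to0$, there is $h_0>0$ such that, for $h\le h_0$, the bound $\|u_h\|_{L^\infty}\le2c_0G$ implies $\|u_h\|_{L^\infty}\le c_0G$. The same implication holds for the data $tg$, $0\le t\le1$. The minimizer depends continuously on $t$ and vanishes for $t=0$, which proves the assertion for $h\le h_0$. For $h>h_0$ we use $\|u_h\|\le\|g\|$ and an inverse estimate. $\square$

**2.3. Local estimates.** We fix $\gamma=2d+3$.

**Lemma 2.3** (Local boundedness). *For $x\in\Omega$, $h\le r\le1$, and $\lambda\in\mathbb R$ we have*
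$$\|u_h-\lambda\|_{L^\infty(B_r(x))}+r^{1-d}\int_{B_r(x)}|\nabla u_h|\le cr^{-d}\int_{B_{\gamma r}(x)}|u_h-\lambda|.$$

*Proof.* Let $w=u_h-\lambda$ and
$$\Phi(q,t)=(h/r)^d\sum_{z\in\mathcal N_h\cap B_t(x)}|w(z)|^q.$$
For $1\le q\le r/h$ set $s=r/q\ge h$. Choose a cut-off function $0\le\zeta\le1$ with Lipschitz constant $1/s$ that equals one on $B_t(x)$ and vanishes outside $B_{t+s}(x)$. With $f_h$ from Lemma 2.1 define $v_h=\mathcal I_h(\zeta f_h)$.

The elements on which $v_h\not\equiv0$ have their vertices in $B_{t+2s}(x)$. On such an element,
$$|\nabla v_h-\zeta(x_T)\nabla f_h|\le cs^{-1}\max_T|w|^q,$$
and Lemma 2.1 yields
$$|\nabla v_h|\le cq^2\big(p_h\cdot\nabla v_h+cs^{-1}\max_T|w|^q\big).$$
By (2.1) and Lemma 2.2 we have $(p_h,\nabla v_h)\le c\|v_h\|_{L^1}\le cr^d\Phi(q,t+2s)$. Hence
$$\|v_h\|_{W^{1,1}(\Omega)}\le cq^3r^{d-1}\Phi(q,t+2r/q).\tag{2.3}$$
The Sobolev inequality with $\chi=d/(d-1)$ turns this into
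$$\Phi(\chi q,t)^{1/\chi}\le cq^3\Phi(q,t+2r/q).$$
Let $J$ be minimal with $\chi^J>r/h$. We iterate over $q=1,\chi,\dots,\chi^{J-1}$. Since $\sum_{i\ge0}\chi^{-i}=d$ and $\prod_{i\ge0}(c\chi^{3i})^{\chi^{-i}}<\infty$, we obtain
$$\Phi(\chi^J,2r)^{\chi^{-J}}\le c\,\Phi(1,(2d+2)r)\le cr^{-d}\int_{B_{\gamma r}(x)}|w|.$$
Because $(r/h)^{d\chi^{-J}}\le e^d$, this bounds the nodal values in $B_{2r}(x)$ and hence $\|w\|_{L^\infty(B_r(x))}$. The gradient bound is (2.3) with $q=1$ and $t=2r$. $\square$

**2.4. Mollification.** The next lemma is standard and does not need Assumption 2.1. Its constants depend on $\Omega$ and on the shape regularity.

**Lemma 2.4** (Mollification). *Let $\mathcal T_H$ be a shape regular triangulation of $\Omega$ with maximal diameter $H\le s\le1$. For $v\in W^{1,\infty}(\Omega)$ there is $v_H\in\mathcal S^1(\mathcal T_H)$ with $\|v_H\|_{L^\infty}\le\|v\|_{L^\infty}$ and*
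$$\|\nabla v_H\|_{L^1}\le(1+cs+cH/s)\|\nabla v\|_{L^1},\qquad\|v_H-v\|_{L^1}\le cs\|\nabla v\|_{L^1},$$
$$\big|\nabla v_H|_T\big|\le c\min\big\{\|\nabla v\|_{L^\infty(B_{2s}(x_T))},\ s^{-1}\|v\|_{L^\infty}\big\}\quad\text{for all }T\in\mathcal T_H.$$

*Proof.* Since $\Omega$ is a Lipschitz domain, there are a smooth vector field $X$ with $|X|,|DX|\le1/2$ and a number $0<\beta\le1/2$ such that $x+s(X(x)+\beta y)\in\Omega$ for all $x\in\overline\Omega$, $|y|\le1$, and $0<s\le1$, cf. [EG16]. With a standard mollifier $\varrho$ supported in the unit ball set
$$v_s(x)=\int\varrho(y)\,v\big(x+sX(x)+s\beta y\big)\,dy,\qquad v_H=\mathcal I_Hv_s.$$
The chain rule and a change of variables give $\|\nabla v_s\|_{L^1}\le(1+cs)\|\nabla v\|_{L^1}$. Differentiation with respect to $s$ gives $\|v_s-v\|_{L^1}\le cs\|\nabla v\|_{L^1}$. Pointwise we have
$$|\nabla v_s(x)|\le c\min\{\|\nabla v\|_{L^\infty(B_s(x))},s^{-1}\|v\|_{L^\infty}\},\qquad|D^2v_s(x)|\le cs^{-d-1}\int_{B_s(x)}|\nabla v|.$$
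The second bound implies $\sum_T|T|\,\|D^2v_s\|_{L^\infty(T)}\le cs^{-1}\|\nabla v\|_{L^1}$. The assertions follow from the elementwise estimates for nodal interpolation. $\square$

## 3. Gradient bounds for almost minimizers

**3.1. Smoothing with a variable radius.** We first recall a lattice estimate that goes back to [Bra66]. Here $\Delta$ denotes the sum of the $d$ centered second differences.

**Lemma 3.1** (Lattice estimate). *Let $m\in\mathbb N$. If $|v|\le V$ on $\{-m,\dots,m\}^d$ and $|\Delta v|\le F$ on $\{1-m,\dots,m-1\}^d$, then $|v(e_j)-v(0)|\le4dV/m+2mF$ for all $j$.*

*Proof.* Let $j=1$ and $V>0$. For $y=(y_1,y')$ in the cube with $y_1\ge0$ set
$$w(y)=v(y)-v(1-y_1,y'),\qquad\psi(y)=2V|y'|^2/m^2+\beta y_1(2m-y_1),$$
where $\beta=F+2dV/m^2$. On the part of the boundary of the cube with $y_1\ge1$ we have $|w|\le2V\le\psi$. At interior points with $y_1\ge1$ we have $\Delta(\pm w-\psi)>0$.

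Suppose that $|w|-\psi$ has a positive maximum over $\{y_1\ge1\}$. It is attained at an interior point $y$, and we may assume $w(y)>0$. A neighbor with first coordinate zero carries the value $-w(y)<0$. Thus $w-\psi$ is not larger at any neighbor than at $y$, which contradicts $\Delta(w-\psi)(y)>0$. Hence $|w(e_1)|\le\psi(e_1)\le2m\beta$. $\square$

Let $R$ be a function on $\overline\Omega$ with Lipschitz constant one and $0\le R\le\delta$. Let $0<\theta\le\theta_0$, where $\theta_0\le1/8$ is a sufficiently small constant. We define
$$\mu=(\theta R/h-1)_+,\qquad\kappa=\mu^2.$$
Then
$$|\kappa(x)-\kappa(y)|\le2\theta\max\{\mu(x),\mu(y)\}\quad\text{if }|x-y|\le h,\tag{3.1}$$
and $\kappa$ vanishes within the distance $8h$ from $\Sigma$.

With $D_jv(z)=v(z+b_j)-v(z)$ we define an operator $\Lambda$ on $\mathcal S^1(\mathcal T_h)$ by
$$\begin{aligned}\Lambda v(z)&=\sum_j\big(\kappa(z)D_jv(z)-\kappa(z-b_j)D_jv(z-b_j)\big)\\&=\kappa(z)\Delta v(z)+\sum_j\big(\kappa(z)-\kappa(z-b_j)\big)D_jv(z-b_j),\end{aligned}\tag{3.2}$$
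and by $\Lambda v(z)=0$ at nodes within the distance $2h$ from $\Sigma$. The operator $-\Lambda$ is a graph Laplacian with nonnegative weights. Therefore
$$\mathcal J=(1-\Lambda)^{-1}$$
is symmetric on nodal vectors, preserves order and constants, and does not increase the maximum norm. It smooths at the scale $\theta R$ and is used only in the analysis.

**Lemma 3.2** (Gradient estimate). *Let $x\in T\in\mathcal T_h$, and assume that $f\in\mathcal S^1(\mathcal T_h)$, $\lambda\in\mathbb R$, and $\Gamma>0$ satisfy*
$$|f(z)-\lambda|\le\Gamma\big(R(x)+h+|z-x|\big)\quad\text{for all }z\in\mathcal N_h.$$
*Then $|\nabla\mathcal Jf|\le c\Gamma/\theta$ on $T$.*

*Proof.* We may assume $\lambda=0$ and $\Gamma=1$. Let $v=\mathcal Jf$ and
$$\psi(y)=\big((R(x)+h)^2+|y-x|^2\big)^{1/2}.$$
Then $|f|\le2\psi$ at the nodes, and
$$\mu\le2\theta\psi/h,\qquad|\nabla\psi|\le1,\qquad|D^2\psi|\le1/\psi,\qquad\psi\ge h.$$
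By (3.1) and (3.2) we obtain $|\Lambda\psi|\le c\theta^2\psi\le\psi/2$. Order preservation shows $|v|\le4\psi$ at the nodes.

Set $m=\theta R(x)/h$. If $m<8$, then $|v|\le ch/\theta$ on $T$, and an inverse estimate proves the assertion.

Let $m\ge8$ and $B=B_{mh}(x)$. Within the distance $h$ from $B$ we have $m/2\le\mu\le2m$, and the nodal values of $v$ and $f$ are bounded by $V=cR(x)$. From $\Lambda v=v-f$ we infer, for nodes $z\in B$,
$$|\Delta v(z)|\le\frac{cV}{m^2}+\frac{c\theta}m\max_j|D_jv(z-b_j)|.\tag{3.3}$$
Let $t(z)=m-|z-x|/h$. Choose a node $z\in B$ and an index $j$ that maximize $G=t(z)|D_jv(z)|$, and abbreviate $t=t(z)\le m$.

If $t\le4d$, then $G\le cV$. Otherwise consider the lattice cube of radius $\lfloor t/(2d)\rfloor$ about $z$. It lies within the distance $th/2$ from $z$, so that all differences $D_iv$ on it are bounded by $2G/t$. Lemma 3.1 and (3.3) give
$$\frac Gt\le\frac{cV}t+ct\Big(\frac V{m^2}+\frac{\theta G}{mt}\Big),$$
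and hence $G\le cV+c\theta G$. For small $\theta_0$ we again find $G\le cV$.

At the vertices of $T$ the weight $t(\cdot)$ is at least $m-1$, and $T$ has an edge in each direction $b_j$. Thus $|\nabla v|\le cV/(mh)\le c/\theta$ on $T$. $\square$

The factor $\theta^2$ in the next lemma, as opposed to $\theta$, is essential for the rate. It results from a discrete Bochner-type calculation.

**Lemma 3.3** (Cost of smoothing). *Let $Z=\{R\ge h/(2\theta)\}$. For all $f\in\mathcal S^1(\mathcal T_h)$ we have*
$$\|\nabla\mathcal Jf\|_{L^1}\le\|\nabla f\|_{L^1}+c\theta^2\int_Z|\nabla f|,\qquad\|\mathcal Jf-f\|_{L^1}\le c\theta\int_ZR|\nabla f|.$$

*Proof.* Let $v=\mathcal Jf$, and write $\nabla v|_T=\xi_T=|\xi_T|\nu_T$ with unit vectors $\nu_T$. Let $\mu_T$ be the maximum of $\mu$ over the vertices of $T$, and let $\mathcal T^+=\{T:\mu_T>0\}$. Denote by $Z'$ the union of the elements $T$ and $T+b_j$ for $T\in\mathcal T^+$ and $j=1,\dots,d$. Then $Z'\subset Z$.

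Let $F_j\in\mathcal S^1(\mathcal T_h)$ have the nodal values $\kappa D_jv$. It vanishes outside the elements of $\mathcal T^+$, and
$$\Lambda v=\sum_j\big(F_j-F_j(\cdot-b_j)\big).$$
In particular, $v=f$ outside $Z'$.

Fix $T\in\mathcal T^+$ and $T'=T+b_j$. These elements share a vertex, so $|D_jv|\le h(|\xi_T|+|\xi_{T'}|)$ at the vertices of $T$. With (3.1) it follows that
$$\big|\nabla F_j|_T-\mu_T^2(\xi_{T'}-\xi_T)\big|\le c\theta\mu_T(|\xi_T|+|\xi_{T'}|).$$
We also have the identity
$$(\nu_{T'}-\nu_T)\cdot(\xi_{T'}-\xi_T)=\tfrac12(|\xi_T|+|\xi_{T'}|)\,|\nu_{T'}-\nu_T|^2.$$
Abbreviating $y=\mu_T|\nu_{T'}-\nu_T|$ we deduce
$$(\nu_T-\nu_{T'})\cdot\nabla F_j|_T\le(|\xi_T|+|\xi_{T'}|)\big(c\theta y-\tfrac12y^2\big)\le c\theta^2(|\xi_T|+|\xi_{T'}|).$$
Summation by parts now gives
$$(\nu,\nabla\Lambda v)=\sum_j\sum_{T\in\mathcal T^+}|T|\,(\nu_T-\nu_{T+b_j})\cdot\nabla F_j|_T\le c\theta^2\int_{Z'}|\nabla v|.$$
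Since $v=f+\Lambda v$, we obtain
$$(1-c\theta^2)\int_{Z'}|\nabla v|\le\int_{Z'}|\nabla f|,$$
which proves the first estimate.

For the second estimate let $\phi=\mathcal J\mathcal I_h\operatorname{sign}(v-f)$. At a node $z$ with $\kappa(z)>0$, Lemma 3.2 with $x=z$ and $\Gamma=1/R(z)$ shows $|D_j\phi(z)|\le ch/(\theta R(z))$. Using $v-f=\mathcal J\Lambda f$, the symmetry of $\mathcal J$, and $\kappa\le(\theta R/h)^2$, we find
$$\sum_z|v(z)-f(z)|=-\sum_{z,j}\kappa(z)D_j\phi(z)D_jf(z)\le c\theta\sum_{z:\,\kappa(z)>0}\sum_jR(z)\frac{|D_jf(z)|}h.$$
Each edge $[z,z+b_j]$ in the last sum belongs to an element of $\mathcal T^+$ on which $R\ge R(z)/2$. Multiplication by $h^d$ completes the proof. $\square$

**3.2. A computable majorant.** For $r\ge h$ we partition $\mathbb R^d$ into congruent half-open cubes of side length $r$. Let $\mathcal U_r(T)$ be the union of the elements whose barycenters lie in a cube that is at most $\gamma+2$ positions away, in every coordinate direction, from the cube containing $x_T$. Then
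$$\Omega\cap B_{(\gamma+1)r}(x_T)\subset\mathcal U_r(T)\subset B_{cr}(x_T).$$
For $h\le\rho\le1/2$ let $\mathcal D_\rho=\{2^i\rho:i\in\mathbb N_0,\ 2^i\rho\le1\}$. Given $w\in W^{1,1}(\Omega)$, we define $W[w,\rho]\in\mathcal L^0(\mathcal T_h)$ by
$$W[w,\rho]\big|_T=\frac1{\delta(x_T)+\rho^4}+\sum_{r\in\mathcal D_\rho}r^{-d}\int_{\mathcal U_r(T)}|\nabla w|.$$
For finite element functions $w$, each $r$ costs $O(\#\mathcal T_h)$ operations.

We have $\delta\le c\,\delta(x_T)$ on $T$ and $|\{\delta<t\}|\le ct$. Together with Fubini's theorem this gives
$$\|W[w,\rho]\|_{L^1}\le c|\log\rho|\,\big(1+\|\nabla w\|_{L^1}\big).\tag{3.4}$$

**Proposition 3.4** (Dominated comparison functions). *There is a constant $L_0$ with the following property. For $w\in W^{1,1}(\Omega)\cap L^2(\Omega)$, $h^{1/2}\le\rho\le1/2$, and $L\ge L_0$ there is $v_h\in\mathcal S^1(\mathcal T_h)$ with*
$$|\nabla v_h|\le\frac L\rho W[w,\rho],\qquad I(v_h)-I(u_h)\le\frac cL\|w-u_h\|^2+c\rho^2.$$
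*If $\rho=h^{1/2}$, the term $c\rho^2$ can be omitted.*

*Proof.* We set $\theta=c_1\rho/L$. The constant $c_1$ is identified in Step 3 and does not depend on $\theta$. We take $L_0>2c_1$ so large that $\theta\le\theta_0$.

*Step 1: the radius.* For $x\in\Omega$ and $r\in\mathcal D_\rho$ let
$$M_r(x)=r^{-d}\int_{B_{\gamma r}(x)}|\nabla w|,\qquad E_r(x)=r^{-d}\int_{B_{\gamma r}(x)}|w-u_h|.$$
If $B_{\gamma r}(x)\subset\Omega$, we apply Lemma 2.3 with $\lambda$ the mean of $w$ over this ball. Poincaré's inequality gives
$$\operatorname{osc}_{B_r(x)}u_h+r^{1-d}\int_{B_r(x)}|\nabla u_h|\le c\big(rM_r(x)+E_r(x)\big).\tag{3.5}$$
We call $(x,r)$ *bad* if $B_{\gamma r}(x)\subset\Omega$ and $E_r(x)>r(1+M_r(x))$. Define
$$R_1(y)=\sup_{(x,r)\text{ bad}}\big(r/2-|x-y|\big)_+,\qquad R=\min\big\{\delta,\max\{\rho,R_1\}\big\},$$
with $R_1=0$ if there is no bad pair. This function $R$ is admissible in Section 3.1, and we set $v=\mathcal Ju_h$.

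Let
$$\Gamma(x)=\frac1{\delta(x)+h}+\max_{r\in\mathcal D_\rho}M_r(x)\ge\frac12.$$
We claim that
$$|u_h(y)-u_h(x)|\le c\,\Gamma(x)\big(R(x)+h+|y-x|\big)\quad\text{for }x\in\Omega,\ y\in\overline\Omega.\tag{3.6}$$
If $R(x)=\delta(x)$, this follows from Lemma 2.2. Otherwise $\ell=R(x)+|y-x|\ge\max\{\rho,R_1(x)\}$, and we choose $r=2^i\rho\in(2\ell,4\ell]$.

If $r>1$ or $B_{\gamma r}(x)\not\subset\Omega$, then $r\Gamma(x)\ge1/(\gamma+1)$, and Lemma 2.2 applies again. In the remaining case $(x,r)$ is not bad, because $R_1(x)<r/2$. Then (3.5) gives $\operatorname{osc}_{B_r(x)}u_h\le cr\Gamma(x)$. This proves (3.6), and Lemma 3.2 yields
$$|\nabla v|\le c\,\Gamma/\theta\quad\text{in the interior of every element.}\tag{3.7}$$

*Step 2: the energy.* For a bad pair, (3.5), the inequality $E_r(x)>r$, and Hölder's inequality imply
$$\int_{B_r(x)}|\nabla u_h|\le cr^{d-1}E_r(x)\le cr^{d-2}E_r(x)^2\le cr^{-2}\int_{B_{\gamma r}(x)}|w-u_h|^2.$$
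For fixed $r$ let $O_r$ be the union of the balls $B_{r/2}(x)$ for which $(x,r)$ is bad. Choose a maximal $r/2$-separated set $\{x_i\}$ of these centers. The balls $B_r(x_i)$ cover $O_r$, and the balls $B_{\gamma r}(x_i)$ have bounded overlap. Hence
$$\int_{O_r}|\nabla u_h|\le cr^{-2}\|w-u_h\|^2.$$
Every point $y$ with $R(y)>\rho$ belongs to some $O_r$ with $R(y)\le r$. Consequently,
$$\int_{\{R>\rho\}}(\theta^2+\theta R)|\nabla u_h|\le c\sum_{r\in\mathcal D_\rho}\Big(\frac{\theta^2}{r^2}+\frac\theta r\Big)\|w-u_h\|^2\le\frac cL\|w-u_h\|^2.$$
The integral of the same function over $Z\cap\{R\le\rho\}$ is at most $c\rho^2$. If $\rho=h^{1/2}$, this set is empty, because then $2\theta\rho<h$.

The functions $v$, $u_h$, and $g$ are uniformly bounded, so the fidelity terms of $v$ and $u_h$ differ by at most $c\|v-u_h\|_{L^1}$. Lemma 3.3 therefore shows
$$I(v)-I(u_h)\le c\int_Z(\theta^2+\theta R)|\nabla u_h|\le\frac cL\|w-u_h\|^2+c\rho^2,\tag{3.8}$$
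without the last term if $\rho=h^{1/2}$.

*Step 3: the neighborhood of $\Sigma$.* If $h>\rho^4$, which includes the case $\rho=h^{1/2}$, then $\Gamma(x_T)\le W[w,\rho]|_T$, and we take $v_h=v$.

If $h\le\rho^4$, we let $v_h$ be the function obtained from $v$ in Lemma 2.4 with $s=\rho^2$. Since $\|\nabla v\|_{L^1}\le c$ by Lemma 3.3, we have $I(v_h)\le I(v)+c\rho^2$. For the gradient we distinguish two cases.

- If $\delta(x_T)\ge4s$, then $\Gamma\le cW[w,\rho]|_T$ on $B_{2s}(x_T)$, because $2s\le\rho$. We use (3.7) and the first pointwise bound of Lemma 2.4.
- If $\delta(x_T)<4s$, then $s^{-1}\le cW[w,\rho]|_T$. We use the second pointwise bound.

In all cases $|\nabla v_h|\le c_1\theta^{-1}W[w,\rho]$ with a constant $c_1$ that is independent of $\theta$. As $c_1/\theta=L/\rho$, this proves the proposition. $\square$

## 4. Reweighted primal-dual method

Let a positive function $\omega\in\mathcal L^0(\mathcal T_h)$ and an integer $\sigma\ge2$ be given. On every element we set $\eta=\omega/\sigma^2$ and, for $\xi\in\mathbb R^d$,
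$$a(\xi)=\min\{\eta+|\xi|,\omega\},\qquad A(\xi)=\frac\xi{a(\xi)}.$$
The following algorithm approximately solves the optimality condition in which $\nabla u/|\nabla u|$ is replaced by $A(\nabla u)$. The step size $\tau$ is an elementwise constant function.

**Algorithm 1** (Reweighted iteration). *Given $\omega$, $\sigma$, and $M\in\mathbb N$, set $\overline\xi=0$ and $\overline a=\eta$, and carry out the following cycle $M$ times.*

*(1) Set $\tau=1/(\sigma\overline a)$, $\xi^0=\overline\xi$, and $p^0=\overline\xi/\overline a$.*

*(2) For $n=1,\dots,2\sigma$ compute $u^n\in\mathcal S^1(\mathcal T_h)$ with*
$$\alpha(u^n-g,v_h)+\big(p^{n-1}+\tau(\nabla u^n-\xi^{n-1}),\nabla v_h\big)=0$$
*for all $v_h\in\mathcal S^1(\mathcal T_h)$, and then $\xi^n,p^n\in\mathcal L^0(\mathcal T_h)^d$ with*
$$A(\xi^n)+\tau\xi^n=p^{n-1}+\tau\nabla u^n,\qquad p^n=A(\xi^n).$$

*(3) Replace $\overline\xi$ and $\overline a$ by the arithmetic means of $\xi^n$ and $a(\xi^n)$ over $n=1,\dots,2\sigma$.*

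*Return the last computed function $u^n$.*

**Remarks 4.1.** (i) We count each pass through (2) as one step. Its linear system belongs to the inner product $\alpha(u,v)+(\tau\nabla u,\nabla v)$, which is a variable coefficient version of the metric in [Bar16]. The matrix is fixed during a cycle.

(ii) The nonlinear equation is solved elementwise in closed form. The vector $\xi^n$ is a nonnegative multiple of the right-hand side $y$, and its length $t$ solves $\max\{t/(\eta+t),t/\omega\}+\tau t=|y|$.

The next inequality justifies the change of metric between two cycles.

**Lemma 4.1** (Monotonicity). *For $\xi,\widehat\xi\in\mathbb R^d$ and $a=a(\xi)$ we have*
$$\frac{|\xi-\widehat\xi|^2}{\sigma a}+\sigma a\,|A(\xi)-A(\widehat\xi)|^2\le2\sigma\big(A(\xi)-A(\widehat\xi)\big)\cdot(\xi-\widehat\xi).$$

*Proof.* Let $t=|\xi|$, $\widehat t=|\widehat\xi|$, and $\pi(s)=s/\min\{\eta+s,\omega\}$. We first show that, for $t\ne\widehat t$,
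$$\frac1{\sigma^2a}\le\frac{\pi(t)-\pi(\widehat t)}{t-\widehat t}\le\frac1a.\tag{4.1}$$
The upper bound holds because the denominator of $\pi$ is nondecreasing.

For the lower bound let first $\widehat t<t$. Then $\pi'\ge\eta/a^2\ge\eta/(a\omega)=1/(\sigma^2a)$ on $(\widehat t,t)$. Now let $\widehat t>t$. The difference quotient between $t$ and any $s\in(t,\omega-\eta]$ equals $\eta/(a(\eta+s))\ge\eta/(a\omega)$. Beyond $\omega-\eta$ we have $\pi'=1/\omega\ge\eta/(a\omega)$. This proves (4.1).

Write $\xi\cdot\widehat\xi=(1-\beta)t\widehat t$ with $\beta\ge0$, and abbreviate $\pi=\pi(t)$ and $\widehat\pi=\pi(\widehat t)$. Then
$$|\xi-\widehat\xi|^2=(t-\widehat t)^2+2\beta t\widehat t,\qquad|A(\xi)-A(\widehat\xi)|^2=(\pi-\widehat\pi)^2+2\beta\pi\widehat\pi,$$
$$\big(A(\xi)-A(\widehat\xi)\big)\cdot(\xi-\widehat\xi)=(\pi-\widehat\pi)(t-\widehat t)+\beta t\widehat t/a+\beta a\pi\widehat\pi.$$
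A termwise comparison using (4.1) gives the assertion. $\square$

**Proposition 4.2** (One stage). *On any regular triangulation, the output $U$ of Algorithm 1 satisfies*
$$I(U)\le I(v_h)+\frac{\log(1+\sigma^2)}{\sigma^2}\|\omega\|_{L^1}+c\,\sigma2^{-M/2}\big(1+\|\omega\|_{L^1}\big)$$
*for every $v_h\in\mathcal S^1(\mathcal T_h)$ with $|\nabla v_h|\le\omega$.*

*Proof.* The field $A$ is the gradient of the convex function $\phi(\xi)=\int_0^{|\xi|}\pi(s)\,ds$. We have $\pi\le1$ on $[0,\omega]$, $\pi\ge1$ beyond $\omega$, and $1-\pi(s)\le\eta/(\eta+s)$. Therefore
$$\phi(\xi)\le|\xi|\ \text{ if }|\xi|\le\omega,\qquad|\xi|\le\phi(\xi)+\eta\log(1+\sigma^2)\ \text{ for all }\xi.$$
Let $\widehat u$ minimize $\int_\Omega\phi(\nabla u)+\frac\alpha2\|u-g\|^2$ in $\mathcal S^1(\mathcal T_h)$. Then
$$I(\widehat u)\le I(v_h)+\sigma^{-2}\log(1+\sigma^2)\|\omega\|_{L^1}.\tag{4.2}$$
With $\widehat\xi=\nabla\widehat u$ and $\widehat p=A(\widehat\xi)$, the pair $(\widehat u,\widehat p)$ satisfies the equation in (2.1). Testing with $\widehat u$ shows $\|\widehat u\|\le\|g\|$ and $(\widehat p,\widehat\xi)\le\alpha\|g\|^2/4$.

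Consider one cycle and set
$$E^n=\int_\Omega\tau|\xi^n-\widehat\xi|^2+\tau^{-1}|p^n-\widehat p|^2,\qquad B^n=(p^n-\widehat p,\xi^n-\widehat\xi).$$
For $n\ge1$ we have $B^n\ge0$. With $d\xi=\xi^n-\xi^{n-1}$ and $dp=p^n-p^{n-1}$, the equations in (2) read
$$\nabla u^n=\xi^n+\tau^{-1}dp,\qquad\alpha(u^n-g,v)+(p^n+\tau\,d\xi,\nabla v)=0.$$
We subtract the equation for $\widehat u$ and choose $v=u^n-\widehat u$. This gives
$$\alpha\|u^n-\widehat u\|^2+B^n+\tfrac12(E^n-E^{n-1})+\tfrac12\|\tau^{1/2}d\xi+\tau^{-1/2}dp\|^2=0.\tag{4.3}$$
In particular, $E^n\le E^0$ and $\sum_{n=1}^{2\sigma}B^n\le E^0/2$.

The functional
$$\mathcal E(\xi,a)=\int_\Omega\frac{|\xi-\widehat\xi|^2}{\sigma a}+\frac{\sigma|\xi-a\widehat p|^2}a$$
is jointly convex for $a>0$, and $E^0=\mathcal E(\overline\xi,\overline a)$. By Lemma 4.1 we have $\mathcal E(\xi^n,a(\xi^n))\le2\sigma B^n$. The means formed in (3) thus satisfy
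$$\mathcal E(\overline\xi_{\rm new},\overline a_{\rm new})\le\frac1{2\sigma}\sum_{n=1}^{2\sigma}2\sigma B^n\le\frac12\mathcal E(\overline\xi,\overline a).$$
Initially, Lemma 4.1 with $\xi=0$ gives $\mathcal E(0,\eta)\le2\sigma(\widehat p,\widehat\xi)\le\sigma\alpha\|g\|^2/2$. Hence $E^0\le c\sigma2^{-M}$ in the last cycle.

From (4.3) we obtain $\|U-\widehat u\|^2\le cE^0$. From $\nabla u^n=\xi^n+\tau^{-1}dp$ we obtain $\|\tau^{1/2}\nabla(U-\widehat u)\|\le3(E^0)^{1/2}$. Since $\tau^{-1}\le\sigma\omega$, it follows that
$$\|\nabla(U-\widehat u)\|_{L^1}\le3\big(\sigma\|\omega\|_{L^1}E^0\big)^{1/2}.$$
Therefore $I(U)-I(\widehat u)\le c\sigma2^{-M/2}(1+\|\omega\|_{L^1})$, and (4.2) completes the proof. $\square$

The complete method chooses $\omega$ from the result of the previous stage. None of the constants in the analysis enters its definition.

**Algorithm 2** (Update of the majorant). *Set $U_0=0$. For $k=1,2,\dots$ carry out the following stage.*

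*(1) Define*
$$\rho_k=\max\{2^{-k},h^{1/2}\},\qquad\omega_k=\frac k{\rho_k}W[U_{k-1},\rho_k],\qquad\sigma_k=\big\lceil k^{3/2}2^k\rho_k^{-1/2}\big\rceil.$$

*(2) Let $U_k$ be the output of Algorithm 1 for $\omega=\omega_k$, $\sigma=\sigma_k$, and $M=10k$.*

We denote by $\widetilde u_h^N$ the result of the last stage that is completed within $N$ steps, with $\widetilde u_h^N=U_0$ if there is none.

**Theorem 4.3** (Convergence). *Let $g\in L^\infty(\Omega)$ and let Assumption 2.1 hold. Then*
$$I(U_k)-I(u_h)\le c\,4^{-k}\quad\text{for all }k\ge0.$$
*For $k\ge1$, the first $k$ stages use at most $5k(k+1)$ different matrices and*
$$N_k\le c\,k^{5/2}\min\{2^{3k/2},h^{-1/4}2^k\}$$
*steps. Consequently, (1.2) holds for all $N\ge2$, and*
$$\sum_{N=1}^\infty\|\widetilde u_h^N-u_h\|^2\le c.$$
*The constants depend only on $\Omega$, $\mathcal T_0$, $\alpha$, and $\|g\|_{L^\infty}$.*

*Proof.* Let $e_k=I(U_k)-I(u_h)$. We have $\|\nabla U_{k-1}\|_{L^1}\le c+e_{k-1}$ and $|\log\rho_k|\le k$, so that (3.4) yields
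$$\|\omega_k\|_{L^1}\le ck^2\rho_k^{-1}(1+e_{k-1}).$$
Moreover, $\sigma_k^{-2}\le k^{-3}4^{-k}\rho_k$, $\sigma_k\le2k^{3/2}2^{3k/2}$, and $\rho_k^{-1}\le2^k$. The two error terms in Proposition 4.2 are therefore bounded by
$$c\,4^{-k}(1+e_{k-1})\qquad\text{and}\qquad c\,k^{7/2}2^{-5k/2}(1+e_{k-1}),$$
respectively. Thus, for every $v_h$ with $|\nabla v_h|\le\omega_k$,
$$e_k\le I(v_h)-I(u_h)+c\,4^{-k}(1+e_{k-1}).\tag{4.4}$$

For $k\ge L_0$ we take $v_h$ from Proposition 3.4 with $w=U_{k-1}$, $\rho=\rho_k$, and $L=k$. The term $c\rho_k^2$ is either absent or equal to $c4^{-k}$. With (2.2) we arrive at
$$e_k\le\Big(\frac ck+c\,4^{-k}\Big)e_{k-1}+c\,4^{-k}.$$
Hence there is $k_0$, independent of $h$, such that
$$4^ke_k\le\tfrac12\,4^{k-1}e_{k-1}+c\quad\text{for all }k\ge k_0.$$
For $k<k_0$, the choice $v_h=0$ in (4.4) gives $e_k\le c(1+e_{k-1})$, and we have $e_0\le I(0)$. Altogether, $e_k\le c4^{-k}$.

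Stage $j$ consists of $10j$ cycles of $2\sigma_j$ steps. Since $\rho_j^{-1/2}=\min\{2^{j/2},h^{-1/4}\}$, summation gives the bounds on $N_k$ and on the number of matrices.

Finally, let $N_k\le N<N_{k+1}$, where $N_0=0$ and $N\ge2$. Then $2^k\le N$, so that
$$N\le c(\log N)^{5/2}\min\{2^{3k/2},h^{-1/4}2^k\}.$$
Solving for $4^{-k}$ and using (2.2) proves (1.2). The first bound in (1.2) is summable over $N$. $\square$

If only accuracies down to the square root of the mesh-size are required, the computational mesh need not be structured.

**Corollary 4.4** (General meshes). *Assume that $\Omega$ has a triangulation $\mathcal T_0$ for which Assumption 2.1 can be satisfied with arbitrarily small $h$, and define $\delta$ by means of $\mathcal T_0$. Let $\mathcal T_H$ be any shape regular triangulation of $\Omega$ with maximal diameter $H$. Apply Algorithm 2 on $\mathcal T_H$ with $\rho_k=2^{-k}$, and let $u$ minimize $I$ in $BV(\Omega)\cap L^2(\Omega)$. For all $k\ge1$ with $4^{-k}\ge H^{1/2}$ we have*
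$$\frac\alpha2\|U_k-u\|^2\le I(U_k)-I(u)\le c\,4^{-k},\qquad N_k\le ck^{5/2}2^{3k/2},$$
*where $c$ also depends on the shape regularity of $\mathcal T_H$.*

*Proof.* Let $\rho=2^{-k}$, so that $H\le\rho^4$. On every element of $\mathcal T_H$ we then have $\delta+\rho^4\le2(\delta(x_T)+\rho^4)$, and (3.4) remains valid.

The discrete minimal energies converge to $I(u)$, see [Bar12]. We can therefore choose an auxiliary mesh $\mathcal T_h$ as in Assumption 2.1 with $h\le\rho^4$ and $I(u_h)\le I(u)+\rho^2$. By strong convexity, $\|u_h-u\|^2\le c\rho^2$.

We carry out Steps 1 and 2 of the proof of Proposition 3.4 on $\mathcal T_h$, and in Step 3 we apply Lemma 2.4 on $\mathcal T_H$. For $L\ge L_0$ this gives $v_H\in\mathcal S^1(\mathcal T_H)$ with $|\nabla v_H|\le L\rho^{-1}W[w,\rho]$ and
$$I(v_H)-I(u)\le\frac cL\|w-u\|^2+c\rho^2.$$
The proof of Theorem 4.3 now applies with $e_k=I(U_k)-I(u)$. $\square$

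## 5. Comparison of iteration numbers

Table 1 lists the numbers of steps that are guaranteed to produce a squared $L^2$ error of at most $\varepsilon\le1/2$. Constants are omitted. The result of [JLLO19] is formulated for the continuous problem on a cube.

| Method | Number of steps | Case $\varepsilon=h$ |
|---|---|---|
| Discrete $H^{1/2}$ metric [Bar16] | $h^{-1/2}\varepsilon^{-1}$ | $h^{-3/2}$ |
| Accelerated $L^2$ metric [CP11] | $h^{-1}\varepsilon^{-1/2}$ | $h^{-3/2}$ |
| $H^1$ metric [JLLO19] | $\varepsilon^{-3/2}$ | $h^{-3/2}$ |
| Algorithm 2 under Assumption 2.1 | $\lvert\log\varepsilon\rvert^{5/2}\min\{\varepsilon^{-3/4},h^{-1/4}\varepsilon^{-1/2}\}$ | $\lvert\log h\rvert^{5/2}h^{-3/4}$ |

TABLE 1. Proven upper bounds on iteration numbers for bounded data.

**Remarks 5.1.** (i) As in [Bar16], the linear systems are assumed to be solved exactly. By (N), their matrices are spectrally equivalent, with the factor $d+2$, to the symmetric diagonally dominant matrices obtained by mass lumping. For such matrices, solvers of nearly linear complexity exist for arbitrary weights [ST14]. The steps of [CP11] need no linear solve.

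(ii) For a fixed mesh and $\varepsilon\to0$, interior point methods [GY05] need only $O(h^{-d/2}|\log(\varepsilon h)|)$ linear solves and are eventually superior. The advantage of Theorem 4.3 is its uniformity in $h$.

(iii) The parameters in Algorithm 2 are chosen to keep the proof short, and we have not tested the method numerically. We do not know whether the exponent $4/3$ is optimal, or whether Theorem 4.3 holds for all accuracies on unstructured meshes.
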